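\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of Grcar's Estimate for the Spectral Condition Number of Full Rank Least Squares Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a real $m \times n$ matrix of full column rank with $m>n$, Grcar showed that a simple formula gives, within a factor of $\sqrt2$, the condition number of the least squares residual with respect to the matrix and scaled $2$-norms. His theorem is proved here from the Pythagorean theorem and two rank one perturbations, without dual norms or nuclear norms. A few more lines give the exact condition number. It equals Grcar's formula when $m \ge n+2$, and it is the scaled $2$-norm of an explicit matrix when $m=n+1$.
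\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A SHORT PROOF OF GRCAR'S ESTIMATE}{LINEAR LEAST SQUARES RESIDUAL}

\section{Introduction}

\subsection{Purpose}

A least squares residual is what remains of a vector after projection into a column space. Its sensitivity therefore matters whenever data are fitted or vectors are orthogonalized. For overdetermined problems of full column rank, \citet[thm.\ 4.1]{Grcar2010a} determined the spectral condition number of the residual within a factor of $\sqrt2$.

This paper gives a short, self-contained proof of that theorem. To first order, a change to the matrix changes the residual by the sum of two orthogonal vectors. Bounding each of them gives the upper limit. Each bound is attained by a rank one perturbation, which gives the lower limit. When there are at least two more rows than columns, one perturbation attains both bounds, so the upper limit is exact.

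Section \ref{sec:definition} defines the condition numbers. Section \ref{sec:description} states the results and illustrates them. Section \ref{sec:derivation} has the proofs; Grcar's theorem needs only sections \ref{sec:notation}--\ref{sec:wrtA}. Section \ref{sec:comparison} compares the argument with earlier ones, and section \ref{sec:discussion} treats orthogonal projections.

\subsection{Prior Work}

The problem under study is
\begin{equation}
\label{eqn:problem}
x = \arg\min_u \|b-Au\|_2 , \qquad r = b-Ax .
\end{equation}
\citet{Bjorck1967} and \citet[eqn.\ 5.4]{Wedin1973} bounded the changes to $r$ from above. \citet{Grcar2010a} lowered the coefficient in these bounds and supplied a matching lower limit. His proof passes to the transposed Jacobian and uses a formula for the nuclear norm of rank $2$ matrices from a companion paper \citep[lem.\ 6.3]{Grcar2010b}. It is the only earlier proof of the two-sided estimate known to me.\footnote{References to Grcar's papers are to the arXiv versions. The arXiv version of \citet{Grcar2010a} directs readers to a corrected journal article, which I have not compared.}

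The ingredients used here are classical. Perturbing the equations $r+Ax=b$ and $A^Tr=0$ together is the method of \citet{Bjorck1967}, and Grcar also starts from them. The resulting split of the change to $r$ into two orthogonal terms is contained in the derivative of a projector found by \citet{GolubPereyra1973}. Its counterpart for finite perturbations underlies Wedin's bound; see also \citet[sec.\ 1.4]{Bjorck1996}. Testing sharpness with perturbations along the residual is familiar from work on the solution $x$ \citep{Wedin1973,vanderSluis1975,Malyshev2003}, and Grcar's own example uses such a perturbation. The contribution of this paper is to show that these ingredients suffice for the whole theorem, and that they also give the exact value.

\section{Condition numbers}
\label{sec:definition}

From here on $A$ is a real $m\times n$ matrix of rank $n$ with $m>n\ge1$, and $\|\cdot\|$ is the vector or matrix $2$-norm. Perturbations are measured by
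\begin{equation}
\label{eqn:norms}
\frac{\|\Delta A\|}{\sA}, \qquad \frac{\|\Delta b\|}{\sB}, \qquad \frac{\|\Delta r\|}{\sR},
\end{equation}
where $\sA$, $\sB$, $\sR$ are any positive scale factors.

As in \citet{Rice1966} and \citet[sec.\ 2]{Grcar2010a}, a condition number is the induced norm of a derivative. The derivatives exist because $x=(A^TA)^{-1}A^Tb$ and $r$ are rational functions of the data whose denominator, $\det(A^TA)$, is not zero. For an $m\times n$ matrix $E$, let $\dot x$ and $\dot r$ be the derivatives at $s=0$ of the solution and the residual for the data $A+sE$ and $b$. Then
\begin{equation}
\label{eqn:definition}
\chi_r(A) = \frac{\sA}{\sR}\,\max_{\|E\|=1}\|\dot r\| , \qquad
\chi_r(b) = \frac{\sB}{\sR}\,\|J_r(b)\| ,
\end{equation}
where $J_r(b)$ is the Jacobian matrix of $r$ with respect to $b$.

\section{Conditioning of the least squares residual}
\label{sec:description}

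\subsection{The condition numbers}
\label{sec:brief}

Let $\smin$ be the smallest singular value of $A$, and put
\begin{equation}
\label{eqn:mu}
\mu = \sqrt{\|x\|^2+\left(\frac{\|r\|}{\smin}\right)^2}\, .
\end{equation}
Grcar's theorem says that $\chi_r(b)=\sB/\sR$ and that $\chi_r(A)$ lies between $(\sA/\sR)\,\mu/\sqrt2$ and $(\sA/\sR)\,\mu$. He assumes $x\ne0$ and $r\ne0$. The proof below needs only $m>n$, which $r\ne0$ implies.\footnote{If $m=n$, then the residual vanishes identically and both condition numbers are zero.}

When $x$ and $r$ are not zero, define
\[
\kappa_2=\frac{\|A\|}{\smin}, \qquad
\cot\theta=\frac{\|Ax\|}{\|r\|}, \qquad
\nu=\frac{\|Ax\|}{\|x\|\,\smin}.
\]
These are the matrix condition number, the cotangent of the angle between $b$ and the column space $\col(A)$, and van der Sluis's ratio. For the scale factors $\sA=\|A\|$, $\sB=\|b\|$, $\sR=\|r\|$, substitution gives
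\begin{equation}
\label{eqn:relative}
\frac{\sB}{\sR}=\csc\theta , \qquad
\frac{\sA}{\sR}\,\mu=\kappa_2\sqrt{1+\left(\frac{\cot\theta}{\nu}\right)^2}\, .
\end{equation}
Theorem \ref{thm:exact} adds that the second formula is exactly $\chi_r(A)$ whenever $m\ge n+2$.

\subsection{Conditioning example}
\label{sec:example}

The following case of the example in \citet[sec.\ 3.3]{Grcar2010a} shows that the constant $1/\sqrt2$ cannot be improved. For $0<\alpha<1$ and $\beta=\sqrt{\alpha^{-2}-1}$, let
\[
A=\begin{bmatrix}1&0\\0&\alpha\\0&0\end{bmatrix}, \quad
b=\begin{bmatrix}\beta\\0\\1\end{bmatrix}, \qquad\text{so that}\qquad
x=\begin{bmatrix}\beta\\0\end{bmatrix}, \quad
r=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
Take $\sA=\|A\|=1$ and $\sR=\|r\|=1$. If the last row of $E$ is $(w_1,w_2)$, then equation (\ref{eqn:pythagoras}) below reads
\[
\|\dot r\|^2=\beta^2w_1^2+w_1^2+\alpha^{-2}w_2^2=\alpha^{-2}(w_1^2+w_2^2).
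\]
Thus $\chi_r(A)=1/\alpha$, whereas $\mu=\sqrt{2-\alpha^2}/\alpha$. The ratio $\chi_r(A)/\mu$ tends to $1/\sqrt2$ as $\alpha\to0$.

Now append a zero row to both $A$ and $b$, which does not alter $\mu$. The perturbation $E=e_3e_2^T+e_4e_1^T$, where the $e_i$ are coordinate vectors, has norm $1$ and gives $\dot r=-(0,\,1/\alpha,\,0,\,\beta)^T$. This vector has length $\mu$, so the extra row raises the condition number to the upper limit.

\section{Derivation of the condition number estimates}
\label{sec:derivation}

\subsection{Notation}
\label{sec:notation}

Write $A^\dagger=(A^TA)^{-1}A^T$, and let $P=AA^\dagger=(A^\dagger)^TA^T$ be the orthogonal projection into $\col(A)$. Let $v$ be a unit right singular vector of $A$ for $\smin$, so that
\[
\|(A^\dagger)^Tv\|=\|A^\dagger\|=1/\smin .
\]
Let $q$ be a unit vector orthogonal to $\col(A)$ with $r=\|r\|\,q$. If $r=0$, then any unit vector orthogonal to $\col(A)$ will do, and one exists because $m>n$.

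\subsection{Condition number of $r$ with respect to $b$}
\label{sec:wrtb}

The map from $b$ to $r$ is $I-P$. This is a nonzero orthogonal projection, so its norm is $1$ and $\chi_r(b)=\sB/\sR$.

\subsection{Condition number of $r$ with respect to $A$}
\label{sec:wrtA}

Differentiating $r+Ax=b$ and $A^Tr=0$ in the direction $E$ gives
\[
\dot r+A\dot x=-Ex, \qquad A^T\dot r=-E^Tr .
\]
Multiplying the first equation by $I-P$ and the second by $(A^\dagger)^T$ leaves
\[
(I-P)\,\dot r=-(I-P)Ex, \qquad P\,\dot r=-(A^\dagger)^TE^Tr .
\]
By the Pythagorean theorem,
\begin{equation}
\label{eqn:pythagoras}
\|\dot r\|^2=\|(I-P)Ex\|^2+\|(A^\dagger)^TE^Tr\|^2 .
\end{equation}

\emph{Upper limit.} If $\|E\|=1$, then the two terms in (\ref{eqn:pythagoras}) are at most $\|x\|^2$ and $(\|r\|/\smin)^2$, respectively. Hence $\|\dot r\|\le\mu$.

\emph{Lower limit.} For a unit vector $w$, the matrix $E=qw^T$ has norm $1$ and turns (\ref{eqn:pythagoras}) into
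\begin{equation}
\label{eqn:rankone}
\|\dot r\|^2=(w^Tx)^2+\|r\|^2\,\|(A^\dagger)^Tw\|^2 .
\end{equation}
Choosing $w$ with $x=\|x\|\,w$ makes the first term $\|x\|^2$. Choosing $w=v$ makes the second term $(\|r\|/\smin)^2$. These two numbers sum to $\mu^2$, so one of the two choices gives $\|\dot r\|^2\ge\mu^2/2$.

\subsection{Summary of condition numbers}

\ \par

\begin{theorem}[\scshape Grcar's spectral condition numbers]
\label{thm:main}
Let $A$ be a real $m\times n$ matrix of rank $n<m$, and let $x$ and $r$ be the solution and the residual of problem (\ref{eqn:problem}) for any $b\in\mathbb{R}^m$. For the norms (\ref{eqn:norms}) with any positive scale factors, $\chi_r(b)=\sB/\sR$ and
\[
\frac{1}{\sqrt2}\,\frac{\sA}{\sR}\sqrt{\left(\frac{\|r\|}{\smin}\right)^2+\|x\|^2}
\;\le\;\chi_r(A)\;\le\;
\frac{\sA}{\sR}\sqrt{\left(\frac{\|r\|}{\smin}\right)^2+\|x\|^2}\, .
\]
\end{theorem}

\begin{proof}
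The value of $\chi_r(b)$ is found in section \ref{sec:wrtb}. Section \ref{sec:wrtA} places the maximum in (\ref{eqn:definition}) between $\mu/\sqrt2$ and $\mu$.
\end{proof}

The next result is not needed for Theorem \ref{thm:main}. It locates the condition number between the two limits.

\begin{theorem}[\scshape Exact values]
\label{thm:exact}
Under the hypotheses of Theorem \ref{thm:main}, let $M=\big[\,x,\ \|r\|\,A^\dagger\,\big]$, a matrix of size $n\times(m+1)$. Then
\[
\chi_r(A)=\frac{\sA}{\sR}\,\mu \quad\text{if } m\ge n+2, \qquad\qquad
\chi_r(A)=\frac{\sA}{\sR}\,\|M\| \quad\text{if } m=n+1 .
\]
\end{theorem}

\begin{proof}
Suppose $m\ge n+2$. There is a unit vector $p$ orthogonal to both $q$ and $\col(A)$. Write $x=\xi v+\eta z$, where $z$ is a unit vector orthogonal to $v$, or $z=0$ and $\eta=0$ if $x$ is a multiple of $v$. Put
\[
E=qv^T+pz^T .
\]
Then $E^TE=vv^T+zz^T$ is a nonzero orthogonal projection, so $\|E\|=1$. The vector $Ex=\xi q+\eta p$ is orthogonal to $\col(A)$ and has length $\|x\|$, while $E^Tr=\|r\|\,v$. Both terms of (\ref{eqn:pythagoras}) therefore reach their bounds, and $\|\dot r\|=\mu$.

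Suppose $m=n+1$. Now $I-P=qq^T$, so equation (\ref{eqn:rankone}) holds for every $E$, with $w=E^Tq$. Its right side is $\|M^Tw\|^2$. If $\|E\|=1$, then $\|w\|\le1$, and every unit vector $w$ arises from $E=qw^T$. The maximum of $\|\dot r\|$ is thus $\|M\|$.
\end{proof}

\section{Comparison with published bounds}
\label{sec:comparison}

\subsection{The proof of Grcar}

After differentiating the same two equations, \citet[secs.\ 4.4--4.6]{Grcar2010a} proceeds in six steps.
\begin{enumerate}
\item The augmented matrix is inverted to obtain the Jacobian with respect to the vectorized entries of $A$.
\item The norm of the Jacobian is replaced by the dual norm of its transpose.
\item The dual of the matrix $2$-norm is identified as the nuclear norm.
\item The nuclear norm of a rank $2$ matrix is expressed through two angles, $\theta_u$ and $\theta_v$.
\item The maximization is restricted to vectors for which $\cos(\theta_u-\theta_v)\ge0$.
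\item A majorant is maximized over a third angle and is compared with a minorant.
\end{enumerate}
Steps 3 and 4 are proved in \citet[lems.\ 6.2, 6.3]{Grcar2010b}. Section \ref{sec:wrtA} uses none of the six. Beyond differentiation, it needs only the Pythagorean theorem and elementary properties of the $2$-norm.

Grcar also remarks that the condition number has no explicit formula \citep[sec.\ 1.1]{Grcar2010a}. Theorem \ref{thm:exact} supplies one, and it agrees with his analysis. His $\theta_u$ is the angle between $r$ and a freely chosen vector orthogonal to $\col(A)$. When $m\ge n+2$ this angle can be made equal to $\theta_v$, and his majorant is then attained.

\subsection{The estimate of Wedin}

For $\sA=\sR=1$, the coefficient in the bound of \citet[eqn.\ 5.4]{Wedin1973} is $\|x\|+\|r\|/\smin$. This is what the triangle inequality gives in place of (\ref{eqn:pythagoras}). The two rank one perturbations of section \ref{sec:wrtA} show that each summand is at most $\chi_r(A)$, which recovers Grcar's finding that the coefficient is at most $2\chi_r(A)$. For $m\ge n+2$, Theorem \ref{thm:exact} reduces the factor from $2$ to $\sqrt2$.

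\section{Discussion}
\label{sec:discussion}

\subsection{Condition numbers of orthogonal projections}

The projection $Ax=b-r$ has derivative $-\dot r$ in the direction $E$. Both theorems therefore give its condition number with respect to $A$ once $\sR$ is replaced by a scale factor for $Ax$. In particular, suppose $m\ge n+2$ and $x$ and $r$ are not zero, and measure changes to $A$ and $Ax$ relative to $\|A\|$ and $\|Ax\|$. Then
\[
\chi_{Ax}(A)=\frac{\|A\|}{\|Ax\|}\,\mu=\kappa_2\sqrt{\tan^2\theta+\frac{1}{\nu^2}}\, ,
\]
which \citet[sec.\ 6.3]{Grcar2010a} obtained as an upper limit.

\subsection{The least squares solution}

The differentiated equations also give $\dot x=-A^\dagger Ex+(A^TA)^{-1}E^Tr$. These two terms need not be orthogonal, so the argument is special to the residual and the projection. No claim is made here about the exact spectral condition number of $x$.

\end{document}
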